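# Linearly Calibrated Convex Surrogates on Score Subspaces That Do Not Depend on the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Osokin, Bach and Lacoste-Julien proved a quadratic lower bound on the calibration function of a convex surrogate, provided that the score subspace contains the columns of the loss matrix. We show that the subspace can be chosen without knowing the loss, and that the bound can be linear. With $k$ labels, one random subspace of dimension $O(r\log^2k)$ serves all losses of rank at most $r$. Each has a smooth convex surrogate on it that is consistent under the argmax predictor, with normalized calibration function at least $\varepsilon/\mathrm{poly}(r,\log k)$. The property responsible is neighborliness: $(4r+1)$-neighborliness suffices for consistency with all losses of rank at most $r$, and $r$-neighborliness is necessary. We also prove a nearly matching lower bound on the dimension, and give an explicit subspace with a polynomial-time predictor.

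## 1 Introduction

In structured prediction, a model assigns scores to exponentially many labels and predicts a label with the highest score. The scores usually lie in a low-dimensional subspace $\mathcal F\subseteq\mathbb R^k$ and are learned by minimizing a convex surrogate of the task loss $L$. The calibration function $H(\varepsilon)$ is the surrogate accuracy that guarantees task accuracy $\varepsilon$.

The main theorem of Osokin et al. [1, Theorem 7] concerns their quadratic surrogate. It states that if $\operatorname{span}(L)\subseteq\mathcal F$, then

$$H(\varepsilon)\ \ge\ \frac{\varepsilon^2}{2k\max_{i\ne j}\|P_{\mathcal F}(e_i-e_j)\|^2}\ \ge\ \frac{\varepsilon^2}{4k},\tag{1}$$

where $P_{\mathcal F}$ is the orthogonal projection. This result has two limitations.

1. The loss dictates the subspace, and with it the inference problem. The extension to other subspaces in [2] in general guarantees consistency only up to a positive level.
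2. The bound is quadratic in $\varepsilon$, and its constant can be of order $1/k$ even when $L$ has rank two and $\mathcal F=\operatorname{span}(L)$ [1, Proposition 14].

Later work obtained linear bounds, by designing a predictor for each loss [7–9] or by imposing conditions on the loss [6].

**Contributions.** We remove both limitations within the setting of [1]: the surrogate is a convex function of the scores, and the predictor is their argmax. Our hypothesis on $\mathcal F$ involves only the rank of the loss. It asks that every small set of labels can be made the set of highest scores. Under this hypothesis we obtain exact consistency, a linear calibration function and polynomial optimization constants. We show that the hypothesis is necessary up to a factor of about four in the rank, and that no quadratic surrogate can give such a result.

Sections 2 and 3 describe the setting. Section 4 states the results, and Section 5 compares them with earlier work. Proofs are in the appendix.

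## 2 Structured prediction setup

The labels are $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and $m:=\lceil\log_2k\rceil$. A task loss is a matrix $L\in[0,1]^{k\times k}$, where $L(c,y)$ is the cost of predicting $c$ when the truth is $y$. We write $r\in\{1,\dots,k\}$ for an upper bound on its rank. Our positive results hold with the same proofs when the true labels form a different finite set, as in ranking.

Scores have the form $F\theta$, where $F\in\mathbb R^{k\times d}$ has rows $F_c$ of Euclidean norm at most one, and $\mathcal F=\operatorname{span}(F)$. The parameter $\theta$ ranges over the row space of $F$, so a function of $\theta$ is the same thing as a function of the scores. The predictor is

$$\operatorname{pred}(\theta):=\operatorname*{argmax}_c\,(F\theta)_c,$$

with ties resolved toward the smallest index. A surrogate $\Phi(\theta,y)$ is always finite, convex in $\theta$ and bounded from below. The letter $C$ denotes absolute constants.

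## 3 Consistency on a score subspace

### 3.1 Calibration function

For $q$ in the probability simplex $\Delta_k$, put $\ell_c(q):=(Lq)_c$ and $\phi(\theta,q):=\sum_yq_y\Phi(\theta,y)$. The excess risks are

$$\delta\ell_j(q):=\ell_j(q)-\min_c\ell_c(q),\qquad \delta\phi(\theta,q):=\phi(\theta,q)-\inf_{\theta'}\phi(\theta',q).$$

As in [2], the minimum runs over all labels, so no approximation error is hidden. The calibration function is

$$H(\varepsilon):=\inf\{\delta\phi(\theta,q):\ \delta\ell_{\operatorname{pred}(\theta)}(q)\ge\varepsilon\}.$$

The surrogate is *consistent* if $H(\varepsilon)>0$ for all $\varepsilon>0$.

### 3.2 Normalization by optimization constants

Rescaling $\Phi$ rescales $H$, so we normalize as proposed in [1]. Call $\Phi$ *$(D,M)$-bounded* if it is $M$-Lipschitz in $\theta$ and every $\phi(\cdot,q)$ has a minimizer of norm at most $D$. The normalized calibration function is $H/(DM)$.

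Consider a kernel model $\theta(x)=W\psi(x)$ with $\|\psi(x)\|\le R$. Suppose that it contains a global minimizer of the surrogate risk with $\|W^*\|_{HS}\le QD$, where $Q$ accounts for the dependence on the input. By [1, Theorem 6], averaged stochastic gradient descent then has expected excess task risk below $\varepsilon$ after

$$N>4\big(QR\,DM/\check H(\varepsilon)\big)^2\tag{2}$$

steps. Here $\check H$ is any convex non-decreasing lower bound on $H$.

### 3.3 Neighborly subspaces

**Definition 1 (Neighborliness).** Let $1\le s<k$. The matrix $F$ is *$(s,\kappa)$-neighborly* if for every nonempty set $B$ of at most $s$ labels there are $\theta_B$ and $b_B\in\mathbb R$ with $\|\theta_B\|\le\kappa$ and

$$(F\theta_B)_c=b_B\quad(c\in B),\qquad (F\theta_B)_c\le b_B-1\quad(c\notin B).$$

It is *$s$-neighborly* if this holds for some $\kappa$.

The second notion is the classical one from polytope theory and depends only on $\mathcal F$. The bound on the rows forces $\kappa\ge1/2$.

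## 4 Calibration function analysis for neighborly subspaces

**Lower bound on the calibration function.** Our main result is the following.

**Theorem 2 (Lower bound on $H$).** *There is an absolute constant $C_0$ such that, if $F$ is $(C_0rm,\kappa)$-neighborly, every task loss of rank at most $r$ has a $(D,M)$-bounded surrogate on $\mathcal F$ with Lipschitz gradient and*

$$H(\varepsilon)\ge\frac{\varepsilon}{C\kappa r^3m^4}\quad\text{for all }\varepsilon\ge0,\qquad D\le C\kappa r^{5/2}m^2,\qquad M\le Cr^{3/2}m.$$

*In particular,*

$$\frac{H(\varepsilon)}{DM}\ \ge\ \frac{\varepsilon}{C\kappa^2(rm)^7}.$$

Less neighborliness is enough if the size of the constant does not matter.

**Theorem 3 (Sufficient condition for consistency).** *If $F$ is $(4r+1)$-neighborly, every task loss $L$ of rank at most $r$ has a surrogate on $\mathcal F$ with Lipschitz gradient and $H(\varepsilon)\ge c_{L,F}\,\varepsilon$, where $c_{L,F}>0$.*

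Both proofs have two steps. First, we replace the task by one whose predictions carry short ordered lists of labels. For each bad label, a single good label is ahead of it on *all* nearly optimal lists, a property that survives averaging. Second, we use neighborliness to write each list into a score vector. The low scores of a few further labels store the information needed to evaluate the loss linearly.

**Lower bound for specific subspaces.**

**Corollary 4.** *Assume $C_0rm<k$ in (a) and (b), and $4r+1<k$ in (c).*

*(a) For unconstrained scores, $F=I_k$, every loss of rank at most $r$ has a surrogate with $H(\varepsilon)/(DM)\ge\varepsilon/(C(rm)^8)$.*

*(b) Let $F$ have independent $N(0,1/(4d))$ entries, with $Crm^2\le d\le k$. With probability at least $1-2e^{-d/C}$, the same bound holds simultaneously for all losses of rank at most $r$.*

*(c) Let $\mathcal F$ consist of the polynomials of degree at most $8r+2$ in the label index. Then every loss of rank at most $r$ has a consistent surrogate on $\mathcal F$.*

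In cases (a) and (b), the bound (2) becomes $Q^2R^2\,\mathrm{poly}(r,\log k)/\varepsilon^2$, whereas (1) leads to $\varepsilon^{-4}$. Any given subspace, such as $\operatorname{span}(L)$ or a chain model, acquires the guarantee of (b) once $O(rm^2)$ random columns are appended.

**Efficient prediction.** For one explicit subspace, the argmax can be computed quickly wherever the proof needs it.

**Proposition 5.** *Assume $C_0rm<k$. There are an explicit matrix $F$ with $\mathrm{poly}(r,m)$ columns and a polynomial-time predictor, both depending only on $r$ and $k$, such that every loss of rank at most $r$ has a surrogate with $H(\varepsilon)/(DM)\ge\varepsilon/\mathrm{poly}(r,m)$ under this predictor.*

For example, mean average precision on $n$ items has $k=n!$ and rank $O(n^2)$. Prediction over $\operatorname{span}(L)$ is a quadratic assignment problem [2, 3], and no convex surrogate is consistent with prediction by sorting [12]. Proposition 5 gives exact consistency with dimension, normalization constants and prediction time all polynomial in $n$.

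**Upper bound on the calibration function.** The next theorem applies to every convex surrogate.

**Theorem 6 (Necessity).** *Let $r<k$. Suppose that every loss of rank at most $r$ has a surrogate on $\mathcal F$ with $H(1/r)>0$. Then $F$ is $r$-neighborly. If each surrogate can be taken $(D,M)$-bounded with $H(1/r)/(DM)\ge1/\Lambda$, then*

$$\dim\mathcal F\ \ge\ \frac{r\log(k/r)}{\log(1+2\Lambda)}.$$

*Both conclusions also hold if the hypotheses are made only for the 0-1 loss.*

Theorems 3 and 6 together give

$$(4r+1)\text{-neighborly}\ \Longrightarrow\ \text{consistency for all losses of rank}\le r\ \Longrightarrow\ r\text{-neighborly}.$$

For $r\le\sqrt k$, polynomial constants require dimension $\Omega(rm/\log(2rm))$. So the dimension in Corollary 4(b) is optimal up to logarithmic factors.

Finally, the surrogate has to change: Corollary 4(b) cannot follow from a sharper analysis of quadratic surrogates.

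**Proposition 7.** *Let $L$ be the Hamming loss on $m\ge2$ bits, so $k=2^m$. Suppose that $d<k/2$ and that any $d+1$ rows of $F$ are affinely independent. Then no surrogate whose conditional risks all have unique minimizers is consistent on $\mathcal F$.*

The Hamming loss has rank $m+1$. On a Gaussian subspace, strongly convex surrogates therefore need dimension at least $k/2$, while $O(\log^3k)$ suffices for ours.

## 5 Related works

**Quadratic and smooth surrogates.** Ramaswamy et al. [3] introduced least-squares surrogates for low-rank losses. Nowak-Vila et al. sharpened the constants [4] and treated general smooth surrogates [5]. Their distribution-free bounds are quadratic, and their predictors use a factorization of the loss. Struminsky et al. [2] are closest in aim, since they allow any $\mathcal F$. They keep the quadratic surrogate, to which Proposition 7 applies.

**Linear calibration functions.** Every finite loss is embedded by a polyhedral surrogate [7], which has a linear bound under a suitably constructed link [8]. Cao et al. [9] obtain smoothness as well, with a link that solves a loss-dependent convex program. Their calibration constant is better than ours, but their predictor is not a fixed argmax. This distinction matters, since an embedding need not be consistent under argmax [11]. Max-min margin networks [6] use argmax on scores containing the loss, with an explicit linear bound under a symmetry assumption and a further condition. Mohri and Zhong [10] obtain linear rates for smooth surrogates that sum over all labels. We know of no earlier result giving exact consistency for all low-rank losses on one low-dimensional subspace.

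**Label embeddings.** Polytope embeddings [13] and low-coherence embeddings [14] give partial or approximate consistency for the 0-1 loss. Neighborliness also governs which sparse distributions a softmax layer can represent [15], and it is a known property of random projections [16].

**Borrowed techniques.** Passing through an auxiliary discrete loss follows [7], and smoothing by infimal convolution follows [9]. Lemma 11 uses the levels of skip lists [20], in the spirit of geometric random sampling [21] and least-element lists [22]. Lemma 12 combines the idea of a pulling triangulation with the vertex argument of [8]. The proof of Theorem 6 is a higher-dimensional relative of the connectedness obstruction in [12].

## 6 Conclusion

Low-rank losses can be learned consistently, with a linear calibration function and polynomial constants, on subspaces unrelated to the loss.

The result has limits. Like [1], we count stochastic gradient steps. One step for our surrogate requires a projection onto a polytope, and we do not claim that this takes polynomial time. The well-specification assumption in (2) refers to the new surrogate and does not follow from the one for the quadratic surrogate. Also, $\operatorname{span}(L)$ itself need not be neighborly, and the exponents in Theorem 2 are not optimized.

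# Supplementary Material (Appendix)

**Outline.**

- Section A: technical lemmas.
- Section B: shortlist schemes and the surrogate built from them.
- Section C: proofs of the results of Section 4.

## A Technical lemmas

The first lemma is the standard maximal-volume basis argument.

**Lemma 8.** *If $L$ has rank at most $r$, then $L(c,y)=\langle u_c,v_y\rangle$ for vectors $u_c,v_y\in\mathbb R^r$ of norm at most $\sqrt r$.*

*Proof.* Among the bases of the row space made of rows of $L$, choose one of maximal volume. By Cramer's rule, row $c$ has coordinates in $[-1,1]$ in this basis. Let $u_c$ collect these coordinates, and let $v_y$ collect the entries of the basis rows in column $y$. Pad both with zeros if needed. ∎

Call $w_1,\dots,w_t\in\mathbb R^r$ *$(s,\beta)$-spanning*, for $\beta>0$, if $\|w_a\|\le1$, $\sum_aw_a=0$, and every unit vector $x$ satisfies $\langle w_a,x\rangle\ge\beta$ for at least $s+1$ indices $a$. Then $t\ge s+1$ and $\beta\le1$. By separation, after any $s$ vectors are deleted, the convex hull of the others contains the ball of radius $\beta$ about the origin.

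**Lemma 9.** *An $(s,\beta)$-spanning family exists (a) with $t=2s+r+1$ and some $\beta>0$, and (b) with $t\le C(s+r\log(2r))$ and $\beta=1/(4\sqrt r)$.*

*Proof.* (a) Gale's lemma [18] gives $2s+r+1$ vectors in $\mathbb R^r$ such that every open halfspace bounded by a hyperplane through the origin contains at least $s+1$ of them. They span $\mathbb R^r$ positively, so some combination with strictly positive coefficients vanishes. Rescale the vectors by these coefficients, and then by a common factor so that the norms are at most one. The $(s+1)$-th largest value of $\langle w_a,x\rangle$ is continuous and positive on the unit sphere. Let $\beta$ be its minimum.

(b) Draw $n$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$ and add their negatives. For a unit vector $x$, the variable $\sqrt r\langle w,x\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $|\langle w,x\rangle|\ge1/(2\sqrt r)$ with probability at least $3/16$. By Chernoff's bound, this holds for at least $3n/32$ draws, except with probability $e^{-3n/128}$.

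The sphere has a $1/(4\sqrt r)$-net with at most $(9\sqrt r)^r$ points. For a suitable $n=O(s+r\log(2r))$, the union bound over the net is below one and $3n/32\ge s+1$. Passing from the net to the sphere loses at most $1/(4\sqrt r)$. ∎

## B Consistent surrogate losses

### B.1 Shortlist schemes

**Definition 10 (Shortlist scheme).** Let $Z$ be a finite set in which each $z$ carries a distribution $p_z\in\Delta_k$ and an ordered list of at most $s$ distinct labels. Put

$$E(z,q):=\langle p_z,Lq\rangle-\min_{z'\in Z}\langle p_{z'},Lq\rangle .$$

Say that $c$ *beats* $j$ in $z$ if $c$ is on the list and $j$ is either absent from it or later than $c$. We call $Z$ a *scheme of length $s$ and strength $\alpha\in(0,1]$* if, whenever $\delta\ell_j(q)>0$, there is a label $c$ such that

$$E(z,q)\ge\alpha\,\delta\ell_j(q)\quad\text{for every $z$ in which $c$ does not beat $j$.}\tag{3}$$

**Lemma 11.** *Every loss of rank at most $r$ has a scheme of length $s=10rm$ and strength at least $1/(Cr^2m^4)$.*

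*Proof.* Let $z_q$ order the labels by increasing $\ell_c(q)$, with ties resolved by index, and let $Z:=\{z_q:q\in\Delta_k\}$. The order $z_q$ is determined by which vectors $u_a-u_b$, $a<b$, have non-positive inner product with $\sum_yq_yv_y$. Homogeneous halfspaces in $\mathbb R^r$ have VC dimension at most $r$, so Sauer's lemma gives

$$|Z|\le\Big(\tbinom k2+1\Big)^r\le2^{2rm}.$$

*The lists.* Give the labels independent levels $h(c)\in\{0,1,\dots\}$ with $\Pr[h(c)\ge n]=2^{-n}$. A label is a *leader* of an order if no earlier label has a strictly higher level.

Fix an order and reveal the levels along it, starting the running maximum at $0$. Given the past and given that the next label is a leader, that label strictly raises the maximum with probability $1/2$. Hence

$$(4/3)^{\#\text{leaders}}\;2^{-\#\text{raises}}$$

is a martingale with mean one. If all levels are at most $m$, there are at most $m$ raises. By Markov's inequality, the probability that all levels are at most $m$ and the order has at least $s$ leaders is at most $2^m(3/4)^s$.

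Since $(3/4)^{10}<1/16$, the sum of these probabilities over $Z$ is less than $2^{3rm-4rm}\le1/2$. Some level exceeds $m$ with probability at most $k2^{-m-1}\le1/2$. We can therefore fix levels in $\{0,\dots,m\}$ such that every $z\in Z$ has fewer than $s$ leaders. The list of $z$ consists of its leaders, in order.

*The distributions.* Let $\mathcal Y_n:=\{c:h(c)\ge n\}$. For each $n=0,\dots,m$, give the $i$-th element of $\mathcal Y_n$ in the order $z$ the weight $\max(s+1-i,0)$. Add these weights over $n$ and divide by their total $\Omega$ to obtain $p_z$. The total does not depend on $z$, and $\Omega\le(m+1)s(s+1)/2$.

For each $n$, the order $z_q$ minimizes the weighted sum of the $\ell_c(q)$ over all orderings of $\mathcal Y_n$. So $\Omega E(z,q)$ is a sum of non-negative excesses, one for each level. Suppose that $a,c\in\mathcal Y_n$, that $a$ precedes $c$ in $z$, and that $a$ is among the first $s$ elements of $\mathcal Y_n$. The weights of $a$ and $c$ at this level differ by at least one, so exchanging them shows that

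$$\Omega E(z,q)\ge\ell_a(q)-\ell_c(q).\tag{4}$$

*The strength.* Fix $q$ and $j$ with $\delta\ell_j(q)>0$, and put $\gamma:=\delta\ell_j(q)/(m+1)$. Let $\mu_n:=\min_{c\in\mathcal Y_n}\ell_c(q)$, with $\min\emptyset=+\infty$. Take the first $n$ with $\mu_{n+1}\ge\mu_n+\gamma$. Then $n\le m$ and $\mu_n\le\mu_0+m\gamma$. Let $c\in\mathcal Y_n$ attain $\mu_n$. Then $h(c)=n$, and

$$\ell_a(q)\ge\ell_c(q)+\gamma\qquad\text{for all }a\in\mathcal Y_{n+1}\cup\{j\}.$$

Suppose that $c$ does not beat $j$ in $z$. There are two cases.

- If $c$ is not a leader, let $a$ be the first element of $\mathcal Y_{n+1}$, and put $n':=n$.
- If $c$ is a leader, then $j$ is an earlier leader. Put $a:=j$ and $n':=h(j)\le n$.

In both cases $a$ is a leader that precedes $c$, both labels lie in $\mathcal Y_{n'}$, and every label before $a$ has level at most $n'$. The elements of $\mathcal Y_{n'}$ before $a$ are therefore leaders, so $a$ is among the first $s$ elements of $\mathcal Y_{n'}$. By (4), $\Omega E(z,q)\ge\gamma$. This is (3) with $\alpha=1/((m+1)\Omega)$. ∎

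**Lemma 12.** *Every loss of rank at most $r$ has a scheme of length $r$ and some positive strength.*

*Proof.* Let $Z$ be the set of all orders of the labels. Let $p_z$ give the $i$-th label the mass $(k+1-i)/\Omega$, where $\Omega=k(k+1)/2$. Call $I\subsetneq\mathcal Y$ an *optimal set* if $I=\operatorname{argmin}_c\ell_c(q)$ for some $q$. From each optimal set that is an initial segment of $z$, take the label of smallest index. These labels, ordered as in $z$, form the list.

The optimal initial segments form a chain. If $I$ is an optimal set and $c\notin I$, then $u_c$ lies outside the affine hull of $\{u_a:a\in I\}$, because some linear function is constant on that hull and larger at $u_c$. The dimensions of these hulls thus increase strictly along the chain and lie in $\{0,\dots,r-1\}$. So the list has at most $r$ labels.

For each order, the distributions $q$ for which $\ell_c(q)$ is non-decreasing along it form a polytope. These polytopes cover $\Delta_k$, and all the functions $\delta\ell_j$ and $E(z,\cdot)$ are linear on each. Let $\gamma$ be the smallest positive value of any $\delta\ell_a$ at any of their vertices. If there is no positive value, (3) is vacuous.

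Let $\varepsilon:=\delta\ell_j(q)>0$. Write $q$ as a convex combination of at most $k$ vertices of one polytope. Some vertex $q'$ has a coefficient $\lambda$ with $\lambda\,\delta\ell_j(q')\ge\varepsilon/k$. Hence $\lambda\ge\varepsilon/k$, and $j$ is outside the optimal set $I$ of $q'$. Let $c$ be the smallest label of $I$.

If $I$ is an initial segment of $z$, then $c$ beats $j$. Otherwise some label outside $I$ precedes a label in $I$, and exchanging them gives $E(z,q')\ge\gamma/\Omega$. Then $E(z,q)\ge\lambda E(z,q')\ge\varepsilon\gamma/(k\Omega)$. ∎

### B.2 From a scheme to a surrogate

**Lemma 13.** *Let $L$ have rank at most $r$ and a scheme of length $s\ge1$ and strength $\alpha$. Let $w_1,\dots,w_t\in\mathbb R^r$ be $(s,\beta)$-spanning, and let $F$ be $(s+t,\kappa)$-neighborly. Put*

$$D_0:=4\kappa(s+1)t/\beta,\qquad G:=t\sqrt r .$$

*Then there is a $(D_0+1,5G)$-bounded surrogate with $32G$-Lipschitz gradient such that*

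$$H(\varepsilon)\ge\frac{\alpha\beta}{16\kappa\sqrt r}\,\varepsilon .$$

*Proof.* Let $T:=\{1,\dots,t\}\subseteq\mathcal Y$ and $\tau:=(s+1)t/\sqrt r$. Define the linear map

$$A\theta:=-\sum_{a\in T}(F\theta)_a\,w_a,$$

whose operator norm is at most $t$.

*Step 1: encoding the scheme.* For each $z$ we construct $\theta_z$ with $\|\theta_z\|\le D_0$ such that

$$(F\theta_z)_c\ge(F\theta_z)_j+1\quad\text{whenever $c$ beats $j$ in $z$},\tag{5}$$

$$A\theta_z=\tau\sum_cp_z(c)\,u_c.\tag{6}$$

Let $B$ be the union of $T$ and the list of $z$. For $a\in B$, divide $\theta_{B\setminus\{a\}}$ by the amount, at least one, by which the score of $a$ falls below the maximum. The resulting vector $g_a$ has norm at most $\kappa$. Its scores are maximal on $B\setminus\{a\}$ and exactly one lower at $a$. For coefficients $x_a\ge0$, put

$$\theta_z:=(s+1)\theta_B+\sum_{a\in B}x_ag_a,\qquad b_z:=(s+1)b_B+\sum_{a\in B}x_a\max_c(Fg_a)_c .$$

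Then

$$(F\theta_z)_a=b_z-x_a\quad(a\in B),\qquad (F\theta_z)_a\le b_z-(s+1)\quad(a\notin B).\tag{7}$$

Set $x_a=i$ if $a$ is the $i$-th label of the list. For unlisted $a\in T$, set $x_a=s+1+\lambda_a$ with $\lambda_a\ge0$. By (7), any such choice gives (5).

Since $\sum_aw_a=0$, (7) also gives $A\theta_z=\sum_{a\in T}x_aw_a$. When all $\lambda_a$ vanish, each side of (6) has norm at most $(s+1)t$. At most $s$ labels of $T$ are listed, so the convex hull of the other $w_a$ contains the ball of radius $\beta$. We can therefore satisfy (6) with $\sum_a\lambda_a\le2(s+1)t/\beta$. Finally,

$$\|\theta_z\|\le\kappa\big[(s+1)(1+s+t)+2(s+1)t/\beta\big]\le D_0 .$$

*Step 2: the surrogate.* Let $K:=\operatorname{conv}\{\theta_z:z\in Z\}$, and define

$$\Phi(\theta,y):=\langle A\theta,v_y\rangle+G\,\omega\big(\operatorname{dist}(\theta,K)\big),\qquad \omega(x):=\begin{cases}16x^2,&x\le1/8,\\4x-1/4,&x\ge1/8.\end{cases}$$

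The function $\omega(\operatorname{dist}(\cdot,K))$ is the infimal convolution of $4\operatorname{dist}(\cdot,K)$ with $16\|\cdot\|^2$. It is thus convex and $4$-Lipschitz, with $32$-Lipschitz gradient. The linear term is $G$-Lipschitz. This gives the stated regularity.

Fix $q$, and let $\zeta:=A^\top\sum_yq_yv_y$, so that $\|\zeta\|\le G$. Put $\xi(e):=\langle\zeta,e\rangle+G\omega(\|e\|)$. Then $\xi(0)=0$, and $\xi(e)\ge G/8\ge1/8$ when $\|e\|\ge1/8$. Moreover,

$$\phi(\theta,q)=\min_{\theta'\in K}\big[\langle\zeta,\theta'\rangle+\xi(\theta-\theta')\big].$$

So the minimum of $\phi(\cdot,q)$ equals $\min_K\langle\zeta,\cdot\rangle+\min\xi$, and it is attained within distance $1/8$ of $K$. In particular, $\Phi$ is bounded from below and $(D_0+1,5G)$-bounded.

Let $\theta'=\sum_z\pi_z\theta_z$ be the projection of $\theta$ onto $K$, written as a convex combination. By (6), $\langle\zeta,\theta_z\rangle=\tau\langle p_z,Lq\rangle$. Hence

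$$\delta\phi(\theta,q)=\tau\sum_z\pi_zE(z,q)+\big[\xi(\theta-\theta')-\min\xi\big],\tag{8}$$

and both terms are non-negative.

*Step 3: calibration.* Let $j=\operatorname{pred}(\theta)$ and $\varepsilon:=\delta\ell_j(q)\in(0,1]$. If $\|\theta-\theta'\|\ge1/8$, then (8) gives $\delta\phi\ge1/8$. This suffices, because $\alpha,\beta\le1$ and $\kappa\ge1/2$.

Otherwise each score at $\theta'$ is within $1/8$ of the score at $\theta$. Take $c$ from (3), and let $\bar\pi$ be the total weight of those $z$ in which $c$ does not beat $j$. Since $(F\theta)_c\le(F\theta)_j$, (5) yields

$$\tfrac14\ \ge\ (F\theta')_c-(F\theta')_j\ \ge\ (1-\bar\pi)-2D_0\bar\pi .$$

As $D_0\ge1$, we get $\bar\pi\ge1/(4D_0)$. By (3) and (8),

$$\delta\phi(\theta,q)\ \ge\ \frac{\tau\alpha\varepsilon}{4D_0}\ =\ \frac{\alpha\beta\varepsilon}{16\kappa\sqrt r}.\qquad∎$$

## C Bounds on the calibration function

### C.1 Lower bounds

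*Proof of Theorem 2.* Use Lemmas 11 and 9(b). Then $s=10rm$, $\alpha\ge1/(Cr^2m^4)$ and $\beta=1/(4\sqrt r)$. Since $r\le k$, we have $s+t\le C_0rm$ for an absolute integer $C_0$. Substituting these values in Lemma 13 gives the three bounds. ∎

*Proof of Theorem 3.* Use Lemmas 12 and 9(a). Then $s=r$ and $t=3r+1$, so Lemma 13 applies. ∎

### C.2 Upper bounds

*Proof of Theorem 6.* For a nonempty set $S$ of at most $r$ labels, let $L_S(c,y)$ equal $1$ if $y\in S$ and $c\ne y$, and $0$ otherwise. This loss has rank at most $r$. We use only distributions in the set $\Delta_S$ of those supported on $S$. For these, $L_S$ agrees with the 0-1 loss, so the argument also proves the last assertion.

Take the surrogate for $L_S$ and a finite $\eta$ with $0<\eta\le H(1/r)$. For $q\in\Delta_S$, a label of probability zero has excess risk $\max_cq_c\ge1/r$. Thus $\delta\phi(\theta,q)<\eta$ implies $\operatorname{pred}(\theta)\in\operatorname{supp}q$. Applying this to singletons shows that every label $c$ is predicted by some $\theta^c$.

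If $c$ has maximal score at $\theta$, then $\operatorname{pred}(\theta+\lambda\theta^c)=c$ for all $\lambda>0$. Letting $\lambda\to0$, continuity gives the stronger implication

$$\delta\phi(\theta,q)<\eta\quad\Longrightarrow\quad\text{all labels of maximal score at $\theta$ lie in }\operatorname{supp}q.\tag{9}$$

The function $q\mapsto\inf_\theta\phi(\theta,q)$ is finite, concave and upper semicontinuous on a polytope, hence continuous. By compactness, some closed ball $U$ contains, for each $q\in\Delta_S$, a point with $\delta\phi<\eta$. The correspondence

$$(\theta,q)\ \mapsto\ \operatorname*{argmin}_{\theta'\in U}\phi(\theta',q)\ \times\ \operatorname*{argmin}_{q'\in\Delta_S}\langle q',F\theta\rangle$$

on $U\times\Delta_S$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\theta_S,q_S)$.

At this point $\delta\phi<\eta$, and the labels in $\operatorname{supp}q_S$ have the lowest score within $S$. By (9), they include all labels of globally maximal score. So the set of labels of maximal score is exactly $S$. Rescaling $\theta_S$ proves $r$-neighborliness.

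For the second claim, take $\eta=DM/\Lambda$, and let $U$ be the ball of radius $D$ about the origin. Then $\delta\phi(\theta_S,q_S)=0$. By (9), at every point less than $D/\Lambda$ away from $\theta_S$, the labels of maximal score lie in $S$. These labels do not change under positive scaling. The points $\theta_S/D$ with $|S|=r$, each scaled by its own $D$, therefore lie in the unit ball and are $1/\Lambda$-separated. Comparing volumes gives

$$(k/r)^r\le\tbinom kr\le(1+2\Lambda)^{\dim\mathcal F}.\qquad∎$$

*Proof of Proposition 7.* Suppose that such a surrogate is consistent, and let $\theta(q)$ be its minimizer. This map is continuous. Indeed, $\phi(\cdot,q)$ is strictly larger on any sphere around $\theta(q)$ than at its center. The same holds for nearby $q'$, and convexity then places $\theta(q')$ inside the sphere.

For $b\in\{0,1\}$, let $q^b$ be uniform on the labels with first bit $b$. Exactly these labels are optimal at $q^b$. Each such label $c$ is the unique optimum at $(1-\lambda)q^b+\lambda e_c$ for $0<\lambda\le1$, so the minimizer there predicts $c$. Letting $\lambda\to0$ shows that all $k/2\ge d+1$ of these labels tie at $\theta(q^b)$. Affine independence forces $\theta(q^0)=\theta(q^1)=0$. But $\operatorname{pred}(0)$ cannot be optimal for both distributions. ∎

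### C.3 Computations for specific subspaces

*Proof of Corollary 4.* For (a) and (b), it suffices by Theorem 2 to show $(s,C\sqrt s)$-neighborliness with $s=C_0rm$. In (a), take $\theta_B=\mathbf 1_B$.

For (b), put $X:=2F$. With the stated probability,

$$\tfrac12\|x\|^2\le\|X^\top x\|^2\le\tfrac32\|x\|^2$$

for all $2s$-sparse $x$ [17, Theorem 9.2]. In particular, the rows of $F$ have norm at most one. By [17, Theorem 6.13], there are then absolute constants $\rho\in(0,1)$ and $C$ such that

$$\|x_B\|_2\le\frac{\rho}{\sqrt s}\|x_{B^c}\|_1+C\|X^\top x\|_2\qquad\text{for all }x\in\mathbb R^k,\ |B|\le s .$$

Hence $\langle\mathbf 1_B,x\rangle\le\rho\|x_{B^c}\|_1+C\sqrt s\,\|X^\top x\|_2$. The right side is the support function of the compact convex set

$$\{e+X\theta:\ e_B=0,\ \|e\|_\infty\le\rho,\ \|\theta\|\le C\sqrt s\},$$

so this set contains $\mathbf 1_B$. The corresponding $X\theta$ equals $1$ on $B$ and is at most $\rho$ elsewhere. Take $\theta_B=2\theta/(1-\rho)$.

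For (c), the polynomial $c\mapsto-\prod_{a\in B}(c-a)^2$ is maximal exactly on $B$. So $\mathcal F$ is $(4r+1)$-neighborly, and Theorem 3 applies. ∎

*Proof of Proposition 5.* Take $s,t,\beta$ as in the proof of Theorem 2, and put $\kappa:=3\sqrt{s+t}$. Define $D_0$ as in Lemma 13, and let $D:=D_0+1\ge s+t$. Choose a prime $p\ge25mD^2$ with $p=O(mD^2)$.

*The subspace.* Let $P_c$ be the polynomial over $\mathbb F_p$ whose coefficients are the $m$ binary digits of $c-1$. Let $F_c\in\mathbb R^{p\times p}$ be $p^{-1/2}$ times the indicator of the graph of $P_c$. These rows have norm one, and distinct rows have inner products between $0$ and $m/p\le1/(4(s+t))$.

For $|B|\le s+t$, the Gram matrix $\Gamma$ of the rows in $B$ has off-diagonal row sums at most $1/4$. So $\Gamma x=2\cdot\mathbf 1$ has a solution with $\|x\|_\infty\le8/3$. The vector $\theta_B=\sum_{a\in B}x_aF_a$ has score $2$ on $B$ and at most $2/3$ elsewhere. Also $\|\theta_B\|^2=2\sum_ax_a\le\kappa^2$.

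Lemma 13 thus applies with every $b_B=2$, and its constants are polynomial in $r$ and $m$. In its proof, $b_z\ge2(s+1)$. By (7), each listed label has score at least $3$ at $\theta_z$.

*The predictor.* We use weighted polynomial reconstruction [19]. Given non-negative integer weights $W_{ia}$ on $\mathbb F_p^2$, it lists all polynomials $P$ of degree at most $m$ with

$$\sum_iW_{i,P(i)}>\Big(m\sum_{i,a}W_{ia}^2\Big)^{1/2},$$

in time polynomial in $p$ and the total weight.

If $\|\theta\|\le D$, run this algorithm with $W_{ia}=\lfloor p\max(\theta_{ia},0)\rfloor$, whose total is at most $p^2D$. Among the labels whose polynomials it returns, output one of highest score, resolving ties by index. If there is none, or if $\|\theta\|>D$, output label $1$.

The reconstruction threshold is at most $p\sqrt mD$. A label of score at least $1/2$ has weight at least $p(\sqrt p/2-1)>p\sqrt mD$. So the output equals $\operatorname{pred}(\theta)$ whenever $\|\theta\|\le D$ and the maximal score is at least $1/2$.

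*Calibration.* Repeat Step 3 of Lemma 13, with $j$ the output of this predictor. The only new case is that $\|\theta-\theta'\|<1/8$ and all scores at $\theta$ are below $1/2$. Then

$$\tfrac58\ \ge\ (F\theta')_c\ \ge\ 3(1-\bar\pi)-D_0\bar\pi .$$

This again gives $\bar\pi\ge1/(4D_0)$, so the bound of Lemma 13 holds unchanged. ∎
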